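# The Smallest Decision Tree That Fits Noisy Data: Limit Size and Tempered Overfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the axis-parallel decision tree with the fewest leaves that fits an i.i.d. sample with noisy labels in a fixed dimension $d$. For every feature distribution with a density, its size divided by the sample size converges almost surely. So do the best and the worst risk among trees of nearly minimal size. Interpolating trees can approach the Bayes risk $R^*$, but if the Bayes classifier is unique they need $2R^*n-o(n)$ leaves to do so. The smallest tree has strictly fewer leaves per point, so it is inconsistent whenever $R^*>0$. Its overfitting is nevertheless tempered: its asymptotic risk is always $O(R^*\log(2d/R^*))$. For densities bounded above and below and noise rates at most $p$, the risk is $O(p)$ for every target. For uniform features and a constant target, the worst smallest tree has risk of exact order $p\log d$ at low noise.

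## 1 Introduction

We consider the problem of determining how well the smallest decision tree that fits the training data predicts when the labels are noisy. This rule is the standard illustration of Occam's razor (Blumer et al., 1987). It motivates greedy tree induction (Quinlan, 1986), it has been examined by exhaustive experiments (Murphy and Pazzani, 1994), and in a fixed dimension it can be computed in polynomial time (Kobourov et al., 2023).

A rule that fits noisy labels exactly can behave in three ways (Mallinar et al., 2022). Its overfitting is *benign* if its risk approaches the Bayes risk, *tempered* if the risk stays higher but is controlled by the noise level, and *catastrophic* otherwise. Tempered overfitting is known for the nearest-neighbor rule (Cover and Hart, 1967), for the shortest program (Manoj and Srebro, 2023) and for the smallest binary threshold network (Harel et al., 2024). As far as we know, the question is open for the smallest decision tree in every fixed dimension $d\ge2$.

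The obvious approach is a capacity bound. Trees with $m$ leaves have VC dimension $O(m\log(md))$ (Leboeuf et al., 2020). Under noise, however, $m$ is proportional to the sample size $n$, and this estimate exceeds $n$.

Our first contribution is a limit theorem. For every distribution whose features have a density, the smallest tree has $\lambda n+o(n)$ leaves for a constant $\lambda$. The extreme risks of trees of that size also converge.

Our second contribution is the exact number of leaves needed for benign overfitting, which is two per noisy point. The smallest tree uses fewer. Thus Occam's razor rejects consistent interpolating trees in favor of inconsistent ones.

Our third contribution is to show that the overfitting is tempered. Under a regularity condition on the features, the risk is at most a constant times the noise level, for every measurable target. The constant must grow with the dimension, unlike the factor $2$ for the nearest-neighbor rule. For uniform features and a constant target it is of order $\log d$.

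The tools come from the theory of Euclidean functionals (Beardwood et al., 1959; Steele, 1997; Yukich, 1998), which derives limit theorems from smoothness, subadditivity and approximate superadditivity. Tree size has the first two properties. The usual proof of the third is unavailable, because long thin leaves may cross any fixed grid. We replace the grid by a partition adapted to the tree, and show that there are few enough such partitions for a union bound.

Section 2 defines the problem. Sections 3, 4 and 5 state the three contributions in turn. Section 6 discusses related work and Section 7 lists open problems. The proofs are in the appendix.

## 2 Formal Statement of the Problem

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. with law $P$ on $\mathbb R^d\times\{0,1\}$. We assume throughout that the law $\mu$ of $X$ has a density. Put
$$\eta(x)=P(Y=1\mid X=x),\qquad f^*=\mathbf 1\{\eta>1/2\},\qquad \rho=\min(\eta,1-\eta).$$
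We call $f^*$ the *target*. A sample point is *noisy* if $Y_i\ne f^*(X_i)$, and *clean* otherwise. The Bayes risk and the asymptotic risk of the nearest-neighbor rule are
$$R^*=\mathbb E\rho(X),\qquad R_{NN}=2\,\mathbb E[\rho(X)(1-\rho(X))].$$

A *tree* $T$ is a finite binary tree. Each internal node, or *cut*, tests whether $x_i\le t$ for some coordinate $i$ and threshold $t$. Each leaf carries a label. We write $|T|$ for the number of leaves and $R(T)=P(T(X)\ne Y)$ for the risk.

A tree *interpolates* if it classifies the first $n$ sample points correctly. Let $L_n$ be the least size of an interpolating tree. An interpolating tree is *smallest* if it has $L_n$ leaves. A sequence $(T_n)$ of interpolating trees is *nearly smallest* if $|T_n|=L_n+o(n)$. Our almost sure statements hold for all such sequences at once, so they cover every way of breaking ties and placing thresholds.

Sizes and risks are unchanged by a strictly increasing transformation of each coordinate. We may therefore assume that $X$ lies in $Q=(0,1]^d$. We call $\mu$ *$A$-regular* if its density lies between $1/A$ and $A$ on $Q$. Independent features become $1$-regular after applying their marginal distribution functions.

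Logarithms are natural, and $C_0$ and $c_0$ denote positive absolute constants.

## 3 The Size of the Smallest Tree

**Theorem 1 (Limit Constants).** *There are constants $\lambda\le R_{NN}$ and $r_-\le r_+$, depending only on $P$, such that almost surely:*

1. *$L_n/n\to\lambda$.*
2. *Every nearly smallest sequence satisfies $r_-\le\liminf R(T_n)\le\limsup R(T_n)\le r_+$.*
3. *Each of $r_-$ and $r_+$ is the limit of $R(T_n)$ for some nearly smallest sequence.*

A single limiting risk cannot be expected. Take $d=1$, uniform features and $\eta\equiv p<1/2$. A smallest tree has one cut in every gap between consecutive points with different labels. Depending on where these cuts are placed, the length of the set labelled $1$ can tend to any number between $p^2$ and $2p-p^2$.

## 4 The Price of Benign Overfitting

One can interpolate by starting from a good tree and enclosing each of its training errors in a very thin slab. This costs two leaves per error. The next theorem says that no benign method is asymptotically cheaper.

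**Theorem 2 (Two Leaves per Noisy Point).** *Suppose that $P(\eta(X)=1/2)=0$. Almost surely:*

1. *There are interpolating trees with $R(T_n)\to R^*$ and $|T_n|/n\to2R^*$.*
2. *All interpolating trees with $R(T_n)\to R^*$ satisfy $\liminf|T_n|/n\ge2R^*$.*

*Consequently, $r_->R^*$ whenever $R^*>0$.*

The consequence follows from Theorem 1, since $\lambda\le R_{NN}<2R^*$ when $R^*>0$. No choice of thresholds makes the smallest tree consistent, even a choice that uses knowledge of $P$.

## 5 A Cover–Hart Inequality for the Smallest Tree

**Theorem 3 (Tempered Overfitting).**

*(a) For every $P$, we have $r_+\le C_0R^*\log(2d/R^*)$. The right side is read as $0$ if $R^*=0$.*

*(b) There is $p_0(d,A)>0$ with the following property. Suppose that $\mu$ is $A$-regular, that $\rho\le p\le p_0(d,A)$, and that $f^*$ depends on $j$ coordinates, where $0\le j\le d$. Then*
$$r_+\le C_0\,p\,\big(\log(2d)+j\log(2Aj)\big),$$
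*where the last term is $0$ for $j=0$.*

Part (b) needs no smoothness of the target. Using (a) when $p>p_0$, we get $r_+\le C(d,A)\,p$ for all $A$-regular features and all noise bounds $p$. When labels are flipped at a constant rate, $p=R^*$, and this is an analogue of the inequality $R_{NN}\le2R^*$.

The logarithm of the dimension cannot be removed, even for exactly smallest trees with the customary thresholds. Call a tree a *midpoint tree* if each threshold lies halfway between the nearest sample coordinates on its two sides, among the points that reach the cut.

**Theorem 4 (Dependence on the Dimension).** *Let $d\ge2$, let $\mu$ be uniform on $Q$, and let $\eta\equiv p$ with $0<p\le p_0(d)$. Almost surely, for all large $n$, some smallest tree is a midpoint tree with*
$$R(T_n)\ge p+c_0\,p\log d .$$

In this model, Theorems 3 and 4 determine the risk of the worst smallest tree up to an absolute factor.

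## 6 Further Related Work

The closest results concern other rules of minimal size. Manoj and Srebro (2023) proved tempered overfitting for the shortest interpolating program, and Harel et al. (2024) proved it for minimal threshold networks with binary weights. Both analyses use the description length of the interpolator. A real threshold has no fixed description length, so we must first round it. Charging every cut its full cost after rounding gives Theorem 3(a). Part (b) needs geometric information about the leaves as well.

Kornowski et al. (2023) used the model of Theorem 4, a constant target with flipped labels, to study ReLU networks. They obtained tempered overfitting in dimension one and benign overfitting in high dimension.

Statistical guarantees for optimal trees usually restrict or penalize the number of leaves; see Xu et al. (2026) for recent results. They concern regularized trees rather than interpolation of noise. Experimentally, Oates and Jensen (1997) observed that tree size often grows linearly with the sample size. Murphy and Pazzani (1994) found problems on which slightly larger interpolating trees are more accurate than the smallest ones. Theorems 1 and 2 establish asymptotic statements of the same kind.

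## 7 Conclusions and Open Problems

In every fixed dimension, the smallest interpolating tree overfits in the tempered sense. Several questions remain.

We do not know whether $\lambda=\mathbb E\,\beta_d(\eta(X))$ for a function $\beta_d$ that does not depend on $P$. Long leaves can share cuts between distant regions, and our proof does not decide whether such sharing helps.

Theorem 3(b) is stated in terms of the largest noise rate. It would be interesting to replace $p$ by $R^*$ and to drop regularity. Our upper bounds are also informative only at low noise.

Finally, Theorem 1 does not show that the risk converges under a particular tie-breaking rule, such as a uniformly random choice among the smallest midpoint trees.

## Appendix A. Smoothness and Rounding

Constants $C$ and $O(\cdot)$ may depend on $d$ and $A$, but not on $n$ or $p$. *Mass* means $\mu$-measure. An event holds *with high probability* (w.h.p.) if it fails with probability at most $e^{-cn}$ for large $n$, where $c>0$ does not depend on $n$.

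We prove such statements for a Poisson sample of intensity $nP$. Conditioning on the sample size being $n$ multiplies failure probabilities by $O(\sqrt n)$. By the Borel–Cantelli lemma, the statements then hold almost surely for the i.i.d. sample and all large $n$. Almost surely, no two sample points share a coordinate.

Each node of a tree has a *cell*, which is a product of intervals of the form $(s,t]$. We identify a leaf with its cell. A *partition* is a tree without labels, and its cells are its leaves. We may assume that each threshold lies in the closure of the corresponding side of its node's cell. A *face* of a cell is the last cut on its path that bounds it in a given one of the $2d$ directions.

A misclassified sample point can be *patched* by two parallel cuts placed close to it. This adds two leaves and changes the risk by an arbitrarily small amount.

Put $H(m)=m\log\big(4ed(1+n/m)\big)$. The following elementary count encodes a tree by the masses of its leaves.

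**Lemma 5 (Rounding).** *There is a deterministic family of at most $e^{H(m)}$ "rounded" partitions with $m$ cells. Each comes with a set $U$ of mass at most $m/n$, and the following hold.*

1. *The cell masses of a rounded partition are multiples of $1/n$. Together with the shape and the cut coordinates, they determine the partition.*
2. *Every partition with $m$ cells has a rounded version with the same shape and coordinates, which sends every $x\notin U$ to the corresponding cell.*

*Proof.* Work down from the root. At a cut $(i,t)$ whose rounded cell is $B$, let $g(s)=n\mu(B\cap\{x_i\le s\})$ and $v=\lfloor g(t)\rfloor$. Replace $t$ by the largest admissible $s$ with $g(s)=v$. Add to $U$ the set $\{x\in B: v\le g(x_i)\le v+1\}$, which has mass at most $1/n$.

A point routed differently by the two partitions belongs to the set added at the first cut where they disagree. The leaf masses determine every $v$, and hence the thresholds and $U$. There are at most $(4d)^m\binom{n+m}{m}\le e^{H(m)}$ choices of shape, coordinates and masses. ∎

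Using counts in place of masses shows that partitions with $m$ cells can route $N$ given points in at most
$$(4d)^m\tbinom{N+m}{m}\tag{1}$$
ways.

**Lemma 6 (Deviations).** *Fix $\delta>0$. W.h.p., the following hold for all $m\ge\delta n$ and all trees $T$ with at most $m$ leaves.*

1. *The set $U$ of its rounded version contains at most $C_0H(m)$ sample points.*
2. *Any union $B$ of leaves contains at most $2n\mu(B)+C_0H(m)$ sample points. If $\rho\le p$, it contains at most $2pn\mu(B)+C_0H(m)$ noisy points.*
3. *If $T$ interpolates, then $nR(T)\le C_0H(m)$.*

*Proof.* A Poisson variable $N$ satisfies $\Pr(N\ge2\mathbb EN+t)\le e^{-t}$. Apply this to $U$, and to the union of $U$ with any set of rounded cells.

For the third claim, the error set of the rounded tree outside $U\times\{0,1\}$ contains no sample point. Its $P$-measure is at least $R(T)-m/n$. A fixed set of measure at least $t/n$ is empty with probability at most $e^{-t}$.

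There are at most $m2^me^{H(m)}$ sets of each kind. Take $t=3H(m)$ and sum over $m\ge\delta n$. ∎

## Appendix B. Blocks and Superadditivity

Let $\mu$ be $A$-regular. Fix $a>0$ and $K\ge2$ with $Ka<1$, and let $T$ be any tree. We group its leaves into $O(1/a)$ boxes that overlap very little. The construction uses differences of nested boxes, as do the decompositions of Arya et al. (1998).

Call a node *heavy* if its mass exceeds $Ka$, and *light* otherwise. A heavy node is *peeling* if it has one heavy child and one child of mass at most $a$.

There are $O(1/a)$ other heavy nodes. Indeed, at most $2/(Ka)$ heavy nodes have zero or two heavy children. The remaining ones have pairwise disjoint light children of mass greater than $a$.

The peeling nodes therefore form $O(1/a)$ paths. Divide these into $O(1/a)$ *runs*, each of which peels off mass at most $2a$. A run starts with a cell $B_0$ and ends with a heavy cell $B_1\subseteq B_0$. We define two kinds of *blocks*.

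- Each heavy leaf, and each light child of a non-peeling heavy node, is a block. It is its own *frame*, and the cuts of its subtree are *internal* to it.
- For each run and each of the $2d$ directions, the part of $B_0$ lying beyond $B_1$ in that direction is a block with frame $B_0$. Its internal cuts are the cuts of the run that peel in that direction, together with all cuts in the subtrees they peel off.

Each leaf is thereby assigned to a block that contains it. Each cut is internal to at most one block. A block is either a leaf or has mass at most $Ka$.

Define a partition $\Pi$ as follows. Keep the cuts at the non-peeling heavy nodes and discard everything below light nodes. Replace each run by the subdivision of $B_0$ into $3^d$ boxes along the hyperplanes bounding $B_1$, and continue in the central box $B_1$. Then $\Pi$ has $O(1/a)$ cells, and each block is a union of at most $3^d$ of them. Each point lies in between $1$ and $d$ blocks. A cell of $\Pi$ lying in more than one block is a *corner*.

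A *relative* length in a block is a length divided by the side of the block in the same coordinate.

**Lemma 7 (Blocks).**

1. *The corners have total mass $O(1/K)$. Every leaf of $T$ meets at most one cell of $\Pi$ that is not a corner.*
2. *Let a leaf be assigned to the block $D$. Each of its faces is internal to $D$, or is a face of the frame of $D$, or is a peeling cut of another block of the same run in a different coordinate. In the last two cases its threshold is within relative distance $2A^2/K$ of the boundary of $D$.*

*Proof.* A block of a run has mass at most $2a$, while $\mu(B_0)>Ka$. Its width in its peeling coordinate is therefore at most a fraction $2A^2/K$ of the side of $B_0$. Two blocks of a run thus overlap in mass $O(a/K)$. Summing over the runs bounds the mass of the corners. Each block contains only one cell that is not a corner, which proves the first claim.

For the second claim, a face lying above the frame in $T$ is a face of the frame. Any other face is internal or is a peeling cut of the same run. A cut that peels in the opposite direction cannot be a face, since the cut that peeled off the leaf's subtree supersedes it. The width bound now gives the assertion about distance. ∎

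## Appendix C. Existence of the Limits

Fix $b\in\mathbb R$. In this section constants may also depend on $b$ and $P$. For a box $B$, define
$$F_n(B)=\inf\big\{|T|+bn\,P(X\in B,\ T(X)\ne Y)\ :\ T\text{ fits the sample in }B\big\}.$$
Let $\varphi_n(B)$ be its expectation for the Poisson sample. By patching, adding one point increases $F_n(B)$ by an amount in $[0,2]$. Moreover, $F_n$ is subadditive over partitions, and
$$1-|b|n\mu(B)\le\varphi_n(B)\le1+(2+|b|)n\mu(B).\tag{2}$$

**Proposition 8 (Convergence).** *The limit $\Phi(b)=\lim\varphi_n(Q)/n$ exists.*

*Proof.* By coupling samples, $\varphi_n(Q)/n$ is Lipschitz in $P$ for total variation, uniformly in $n$. We may therefore assume that the densities of both classes are positive and constant on the cubes of a fixed grid. In particular, $\mu$ is $A$-regular for some $A$.

*Superadditivity.* Fix a large $M$, and let $a=M/n$ and $K=M$. Take a tree $T$ whose cost is within $1$ of $F_n(Q)$. By adding at most $n/M^2$ leaves, make all its leaves light. Construct $\Pi$ as in Appendix B. It has $O(n/M)$ cells, each of mass at most $M^2/n$.

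In each cell that is not a corner, place the restriction of $T$ to that cell. In each corner, place one leaf. By Lemma 7, the resulting tree has at most $|T|+O(n/M)$ leaves.

Now replace $\Pi$ by its rounded version $\Pi^\circ$, keeping the subtrees. The new tree agrees with $T$ outside the corners and $U$. These sets have mass $O(1/M)$. By Lemma 6 they contain $O(nM^{-1}\log M)$ sample points. After patching we obtain, w.h.p.,
$$\sum_{B\in\Pi^\circ}F_n(B)\le F_n(Q)+O(nM^{-1}\log M).$$
A rounded cell of mass above $2M^2/n$ has at least half of its mass in $U$. Such cells therefore have total mass $O(1/M)$.

*Passing to expectations.* For a fixed partition, $\sum_BF_n(B)$ changes by at most $2$ when a point is added. McDiarmid's inequality and the concentration of the Poisson sample size show that it deviates from its mean by $tn$ with probability at most $4e^{-c_0t^2n}$, for $t\le1$.

There are only $\exp(O(nM^{-1}\log M))$ rounded partitions, so we can take $t=M^{-1/3}$ in a union bound. Hence, for every large $n$, there is a deterministic partition $\Pi^\circ$ with
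$$\sum_{B\in\Pi^\circ}\varphi_n(B)\le\varphi_n(Q)+O(nM^{-1/3}),\tag{3}$$
whose cells of mass above $2M^2/n$ have total mass $O(1/M)$.

*Replication.* Call a cell *sliceable* if one of its sides lies within a single grid interval. A cell of mass at most $2M^2/n$ has a side of length $O((M^2/n)^{1/d})$. If it is not sliceable, it lies within that distance of a grid hyperplane. So the cells that are not sliceable have total mass $O(1/M)$ for large $n$.

Cut a sliceable cell $B$ into $k$ equal slabs along such a side. Stretching a slab onto $B$ turns its problem at intensity $kn$ into the problem on $B$ at intensity $n$. Hence $\varphi_{kn}(B)\le k\varphi_n(B)$. For the other cells, (2) gives $\varphi_{kn}(B)\le k\varphi_n(B)+O(kn\mu(B))$.

Subadditivity and (3) now give, for all $k$,
$$\frac{\varphi_{kn}(Q)}{kn}\le\frac{\varphi_n(Q)}n+O(M^{-1/3}).$$
Since $|\varphi_{n+1}(Q)-\varphi_n(Q)|\le2+|b|$, the right side also bounds $\limsup_N\varphi_N(Q)/N$. Take the lower limit in $n$, and then let $M\to\infty$. ∎

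**Proof of Theorem 1.** The means of $F_n(Q)$ for the i.i.d. and Poisson samples differ by $O(\sqrt n)$. By McDiarmid's inequality, $F_n(Q)/n\to\Phi(b)$ almost surely for all rational $b$. These functions of $b$ are concave and $1$-Lipschitz, so the convergence holds for all $b$, and $\Phi$ is concave. Set
$$\lambda=\Phi(0),\qquad r_-=\Phi'(0+),\qquad r_+=\Phi'(0-).$$

The first claim is the case $b=0$. Any limit point $r$ of the risks of a nearly smallest sequence satisfies $\Phi(b)\le\lambda+br$ for all $b$. This gives the second claim.

For $b>0$, take trees whose costs are within $1$ of $F_n(Q)$. They have at most $(\lambda+b)n+o(n)$ leaves. Since they have at least $L_n$ leaves, their risk is at most
$$(\Phi(b)-\lambda)/b+o(1)\le r_-+o(1).$$
Letting $b$ decrease slowly to $0$ gives a nearly smallest sequence attaining $r_-$. Negative $b$ gives $r_+$ in the same way.

Finally, $\lambda$ and $R_{NN}$ are continuous in total variation, so it suffices to prove $\lambda\le R_{NN}$ for grid distributions. In each grid cube, sort the points by their first coordinate and cut at every change of label. This uses $R_{NN}n+o(n)$ leaves. ∎

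## Appendix D. Noisy Points in Thin Leaves

The next lemma describes how leaves of small total mass can contain the noisy points. It assigns certain cuts to points, called their *owners*. To *tighten* an owned cut is to move its threshold toward its owner until no other sample coordinate lies between them. The owner stays on its original side.

**Lemma 9 (Thin Leaves).** *Let $\mu$ be $A$-regular and $\rho\le p\le p_0(d,A)$. Put $\varepsilon=p^{1/(200d)}$. W.h.p., the following holds for every tree and every set $\mathcal L$ of its leaves of total mass at most $p^{9/10}$. There is a set $G$, consisting of all but $O(\varepsilon pn)$ of the noisy points in these leaves, such that:*

1. *Each $x\in G$ is the only noisy point in its leaf. It owns two opposite faces of that leaf, and possibly further faces. No cut has two owners.*

*Let $G_2$ consist of the points of $G$ that own exactly two cuts.*

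2. *Tightening a cut owned by a point of $G_2$ does not change the side of any noisy point in the cell of that cut.*
3. *There is a set of $O(\varepsilon pn)$ "frozen" cuts with the following property. Let $x\in G_2$, and tighten any faces of its leaf that are not frozen and are owned by other points of $G_2$. Then the box bounded by the faces acquires no new sample point.*

*Proof.* Construct the blocks with
$$K=1/\varepsilon,\qquad a=1/(\varepsilon^2pn),$$
and put $\tau=\varepsilon^6$ and $\omega=p^{3/4}$. The partition $\Pi$ has at most $m=\lceil C\varepsilon^2pn\rceil$ cells. We have $H(m')=O(m'\log(1/p))$ for $m'\ge m$, and $m\log(1/p)\le\varepsilon pn$ for small $p$.

*Step 1: ownership.* Discard the noisy points in every block $D$ whose assigned leaves from $\mathcal L$ have mass above $p^{4/5}\mu(D)$. These blocks have total mass at most $p^{1/10}$. Also discard the noisy points lying in a block within relative distance $2A^2/K+\tau$ of its boundary.

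Both regions have mass $O(\varepsilon)$ and are unions of cells of a partition with $O(m)$ cells. By Lemma 6, we have discarded $O(\varepsilon pn)$ points.

Let $x$ be a remaining noisy point in a leaf of $\mathcal L$, and let $D(x)$ be the block of that leaf. Then $\mu(D(x))\le Ka$, and the relative volume of the leaf is at most $A^2p^{4/5}<\tau^d$. So some side of the leaf has relative length less than $\tau$.

Let $x$ own the faces of its leaf within relative distance $\tau$ of $x$. By Lemma 7, these cuts are internal to $D(x)$. They include two opposite faces. If $x$ owns no others, all other sides have relative length at least $\tau$. In that case the two owned faces are at relative distance at most
$$A^2p^{4/5}\tau^{1-d}\le\omega.\tag{4}$$

*Step 2: crowded points.* Call two points *close* if they lie in a common block of mass at most $Ka$ and are within relative distance $2\tau$ in some coordinate. Call them *very close* if the same holds with $\omega$.

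Slice each such block, in each coordinate, into slabs of relative width $2\tau$, the last possibly thinner. Each slab has expected count $O(\varepsilon^3/p)$. Call it *crowded* if it contains more than $h_1=\varepsilon/p$ sample points. Do the same with width $\omega$, where the expected count is $O(\varepsilon^{-3}p^{-1/4})$, and with the limit $h_2=p^{-1/3}$.

Fix a coordinate and one of the two widths, with limit $h$. Suppose that its $J$ crowded slabs together contain $N'$ sample points. Then $J\le dN'/h$. The union of these slabs is described by a partition with $O(J+m)$ cells. For small $p$, Lemma 6 gives
$$N'\le \frac{Jh}{4d}+O\big((J+m)\log(1/p)\big)\le \frac{N'}2+O(m\log(1/p)).$$
Thus only $O(\varepsilon pn)$ sample points lie in crowded slabs. Call these points crowded as well.

*Step 3: coincidences.* Condition on the positions of the $N\le2n$ sample points. They are then noisy independently, each with probability at most $p$.

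Say that two points are *within $h$ ranks* if their ranks differ by at most $h$ in some coordinate, among the sample points of a common block. Join two points if they are within $2h_1$ ranks, or if a third point is within $2h_2$ ranks of each. The resulting graph has maximum degree at most $\Delta=O(\varepsilon/p)$. It is determined by the routing of the sample through $\Pi$ and by the nodes of $\Pi$ at which runs begin. By (1), there are $\exp(O(\varepsilon pn))$ possible graphs.

Fix one graph. The noisy points that have a noisy neighbor can be covered by disjoint stars, each with at least two vertices. The probability that some $t\le pn$ noisy points are covered in this way is at most
$$\sum_{s\le t/2}\binom{2n}{s}\binom{s\Delta}{t-s}p^t\le t\left(\frac{4e^2np^2\Delta}{t}\right)^{t/2}.$$
Any larger family of stars contains such a set of $t$ or $t+1$ points. Take $t=\lceil C\varepsilon pn\rceil$ with $C$ large. A union bound shows that w.h.p., in every one of the graphs, only $O(\varepsilon pn)$ noisy points have a noisy neighbor.

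Discard these points and the crowded noisy points. Two close points that are not crowded lie in equal or adjacent slabs that are not crowded, so they are within $2h_1$ ranks. Hence no two remaining points are close. It follows that each crowded point is close to at most $2d^2$ remaining points. Discard those too, and let $G$ be what is left. Then:

- (α) No point of $G$ is close to another noisy point.
- (β) No sample point is very close to two points of $G$.

For (β), such a sample point is not crowded. It would be within $2h_2$ ranks of both points, making them neighbors.

*Step 4: conclusions.* Any other point in the leaf of $x\in G$ is close to $x$. Two owners of one cut have the same block and are also close. So (α) gives the first claim.

Consider a cut owned by $x\in G_2$. A point of its cell lying between the threshold and $x$ belongs to $D(x)$. By (4) it is very close to $x$. So (α) gives the second claim.

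Freeze the faces of all frames. In the situation of the third claim, Lemma 7 shows that every moved face is internal to $D(x)$ or is a peeling cut of the same run in a different coordinate. Its owner lies in $D(x)$ in the first case, and in the common frame in the second. The new box is therefore contained in $D(x)$.

A newly acquired sample point lies between the two faces owned by $x$, so it is very close to $x$. It also lies between the old threshold of some moved face and the owner $x'$ of that face. It then belongs to $D(x')$ and is very close to $x'$. This contradicts (β). ∎

## Appendix E. Benign and Tempered Overfitting

For a tree $T$, let $W=\{T\ne f^*\}$. A leaf containing a noisy point may cross the boundary of the target, so it need not lie inside $W$. The next lemma shows that a definite fraction of it does. It iterates the minimal operator of Cruz-Uribe and Neugebauer (1995).

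**Lemma 10 (Density in Boxes).** *Let $E\subseteq Q$ be measurable and depend on $j\ge1$ coordinates. There is a measurable function $\theta_E:Q\to[0,1]$ such that $\mathrm{vol}(B\cap E)\ge\theta_E(x)\,\mathrm{vol}(B)$ for all boxes with $x\in B\subseteq Q$, and*
$$\mathrm{vol}\{x\in E:\theta_E(x)<u^j\}\le2ju\qquad(0<u<1).$$

*Proof.* Number the relevant coordinates $1,\dots,j$. Let $g_0=\mathbf 1_E$. Let $g_i(x)$ be the infimum of the averages of $g_{i-1}$ over segments in $Q$ through $x$ in direction $i$. Averaging one coordinate at a time shows that $\theta_E=g_j$ has the first property.

On a line in direction $i$, the set $\{g_i<u^i\}$ is covered by intervals on which $g_{i-1}$ has average below $u^i$. Every compact subset has such a cover of multiplicity at most two. The integral of $g_{i-1}$ over this set is therefore at most $2u^i$. Hence $\mathrm{vol}\{g_{i-1}\ge u^{i-1},\,g_i<u^i\}\le2u$. Sum over $i$. ∎

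**Proof of Theorem 2.** For each $\delta>0$, some fixed tree has risk at most $R^*+\delta$. Patch its training errors, and let $\delta$ decrease slowly with $n$. This proves the first claim.

Now suppose that $R(T_n)\to R^*$. Since $R(T_n)-R^*=\int_{W_n}|2\eta-1|\,d\mu$ and $\eta\ne1/2$ almost surely, we have $\mu(W_n)\to0$.

Let $E_y$ be the set where $f^*=y$ and the density of $\mu$ lies in $[1/D,D]$. Call a noisy point *counted* if it lies in some $E_y$ and has $\theta_{E_y}\ge1/D$. Given $\delta>0$, Lemma 10 allows us to choose $D$ so large that eventually at least $(R^*-\delta)n$ points are counted.

A leaf containing a counted point of $E_y$ has label $1-y$. At least a fraction $1/D$ of its volume thus lies in $W_n\cap E_y$. These leaves have total volume at most $D^2\mu(W_n)$, which tends to zero.

In the Poisson model, the counted points have intensity at most $Dn$ with respect to volume. For any small $p$, they can be realized as the noisy points of an auxiliary uniform sample of intensity $\lceil Dn/p\rceil$ with noise rate at most $p$. The first claim of Lemma 9, with $A=1$, gives two distinct cuts to all but $O(\varepsilon Dn)$ of them. This conclusion involves only the counted points, so it transfers to the i.i.d. sample. Hence
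$$\liminf|T_n|/n\ge2(R^*-\delta)-O(\varepsilon D).$$
Let $p\to0$ and then $\delta\to0$. ∎

**Proof of Theorem 3.** Since $\lambda\le2R^*$, part (a) follows from the third claim of Lemma 6.

For (b), let $T$ belong to a nearly smallest sequence, with $n$ large. Write $m=|T|$ and $V=n\mu(W)$, and let $\nu$ be the number of noisy points. Since $\nu=R^*n+o(n)$, we have
$$\nu\le2pn,\qquad m\le2\nu+\varepsilon pn\le5pn.$$
Also $\mu(W)\le2R(T)=O(p\log(1/p))$, by Lemma 6.

*Most noisy points have a small leaf of their own.* If $j=0$, put $\theta=1$. Otherwise put $\theta=A^{-2}\theta_{\{f^*=y\}}$ on $\{f^*=y\}$. The leaf $\ell$ of a noisy point $x$ satisfies
$$\mu(\ell\cap W)\ge\theta(x)\mu(\ell).\tag{5}$$
For $j\ge1$, Lemma 10 gives $\mu\{\theta<u^j/A^2\}\le4Aju$. Integrating this tail gives
$$\Gamma:=\mathbb E\log(1/\theta(X))\le C_0\,j\log(2Aj).$$
By the law of large numbers, the sum of $\log(1/\theta)$ over the noisy points is eventually at most $(\Gamma+1)pn$. For the same reason, only $O(\varepsilon pn)$ noisy points have $\theta<p^{1/20}$.

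By (5), the leaves of the other noisy points have total mass at most $p^{-1/20}\mu(W)\le p^{9/10}$. Lemma 9 gives a set $G$ of $\nu-O(\varepsilon pn)$ noisy points in distinct leaves. Call these leaves *small* and all others *large*. The number of large leaves satisfies
$$m_0\le\nu+O(\varepsilon pn).\tag{6}$$

*A weighted union bound.* Consider a rounded tree with leaf masses $v_\ell/n$, in which each leaf has a label and is designated small or large. Define its code length by
$$\Lambda=m\log(64d)+2\sum_{\ell\text{ small}}\log(1+v_\ell)+\sum_{\ell\text{ large}}\big(\log(1/p)+pv_\ell\big).$$
Both $\sum_{v\ge0}(1+v)^{-2}$ and $\sum_{v\ge0}pe^{-pv}$ are at most $2$. There are at most $(16d)^m$ choices of shape, coordinates, labels and designations. Hence $\sum e^{-\Lambda}\le1$, where the sum runs over all such trees of all sizes.

Let $W^\circ$ be the set where the rounded tree differs from $f^*$. The clean and noisy points form independent Poisson processes. For a fixed integer $\nu$, the probability that $W^\circ\setminus U$ has no clean point and $W^\circ\cup U$ has at least $\nu$ noisy points is at most
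$$\pi=\exp\!\big(-n\mu(W^\circ\setminus U)/2\big)\left(\frac{e\,pn\,\mu(W^\circ\cup U)}{\nu}\right)^{\nu}.$$
W.h.p., none of these events with $\nu\le2pn$ and $\pi\le e^{-\Lambda-pn}$ occurs. The event belonging to the rounded version of $T$ does occur. Therefore
$$\frac{V-m}2+\nu\log\frac1p-\nu\log\frac{e(V+m)}{\nu}\le\Lambda+pn.\tag{7}$$

*Solving for $V$.* We use $\log y\le y/16+2$. First,
$$\nu\log\frac{e(V+m)}\nu\le\frac{V+m}{16}+3\nu.$$
Next, $\sum_\ell|v_\ell-n\mu(\ell)|\le2m$ by Lemma 5. Together with (5), this gives
$$2\sum_{\ell\text{ small}}\log(1+v_\ell)\le\frac V8+9m+2(\Gamma+1)pn.$$
Finally, $\sum_\ell pv_\ell=pn$. Substituting in (7), we find
$$\frac{5V}{16}\le C_0\big(\log(2d)+\Gamma\big)pn+(m_0-\nu)\log\frac1p .$$
By (6), the last term is at most $pn$ when $p\le p_0(d,A)$. The result follows from $R(T)\le p+V/n$. ∎

## Appendix F. The Lower Bound on the Risk

In this section $\mu$ is uniform and $\eta\equiv p\le p_0(d)$. The noisy points are those labelled $1$. We first show that exact minimality leaves great freedom in how most of them are isolated.

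**Lemma 11 (Skeleton).** *W.h.p., there is a tree $T_0$ with $O(\varepsilon pn)$ leaves whose set $Z$ of training errors consists of noisy points and satisfies*
$$|T_0|+2|Z|\le L_n.$$
*Moreover, $Z$ contains all but $O(\varepsilon pn)$ of the noisy points.*

*Proof.* Let $T$ be a smallest tree, and let $\nu$ be the number of noisy points. By patching, $T$ has at most $2\nu$ cuts. By Lemma 6, its leaves labelled $1$ have mass at most $p^{9/10}$. Apply Lemma 9 to these leaves. Since
$$2|G_2|+3|G\setminus G_2|\le2\nu,$$
only $O(\varepsilon pn)$ noisy points lie outside $G_2$.

*Protect* those points. Also protect every point of $G_2$ that owns a frozen cut, or a face of the leaf of a noisy point outside $G_2$. There are $O(\varepsilon pn)$ protected points. Call their leaves protected, and call the other noisy points *free*.

Consider the union of the paths from the root to the protected leaves. Keep its branching nodes. On each unbranched stretch, keep only the last cut in each of the $2d$ directions. Splice out the other cuts, and replace every remaining side subtree by a leaf labelled $0$. We have kept $O(\varepsilon pn)$ cuts, including all faces of protected leaves. Now tighten each kept cut that has a free owner.

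By the second claim of Lemma 9, every noisy point still reaches all kept nodes on its original path. In particular, protected points remain in their leaves.

These leaves acquire no new sample points. For a point outside $G_2$, no face has moved. For a protected point of $G_2$, this is the third claim of Lemma 9. So the training errors are now exactly the free points.

A free point with two kept cuts is the only sample point in its leaf, which we relabel. A free point with one kept cut is extreme in its leaf in that coordinate, so one more cut isolates it. Let $T_0$ be the result, and let $Z$ consist of the free points with no kept cut.

Patching $Z$ would give every free point exactly two cuts, as it had in $T$. All other cuts are distinct cuts of $T$ without a free owner. Hence $|T_0|+2|Z|\le|T|$. ∎

**Proof of Theorem 4.** By Lemma 11, every interpolating extension of $T_0$ that uses two cuts per point of $Z$ is a smallest tree. We choose an extension with large leaves labelled $1$. Put $t=p\log(d)/16$.

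*Favorable configurations.* Fix a rounded partition with $O(\varepsilon pn)$ cells. Slice its cells along the first coordinate into strips of volume $1/(pn)$. Group consecutive strips into disjoint triples, ignoring remainders. There are at least $pn/4$ triples.

Measure coordinates relative to the middle strip. Call a triple *lucky* if:

1. Each of its strips contains exactly one noisy point.
2. In every coordinate, the clean points of the middle strip come within $1/(4d)$ of both ends.
3. For some $i\ge2$, the middle noisy point $x$ has $x_i\in[1/3,2/3]$, and no clean point of the triple has its $i$-th coordinate in $[x_i,x_i+t]$.

The first condition has probability $e^{-3}$. With probability tending to one as $p\to0$, the second condition holds and the triple has at most $4/p$ clean points. Given such a number of clean points, the third condition holds for the different $i$ independently, each with probability at least
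$$\tfrac13(1-t)^{4/p}\ge\tfrac13d^{-1/2}.$$
It thus holds for some $i$ with probability at least $1/5$.

For small $p$, the triples are therefore lucky independently, each with probability at least $1/200$. At least $pn/1000$ of them are lucky, except with probability $e^{-c_0pn}$. There are only $\exp(O(\varepsilon pn\log(1/p)))$ rounded partitions of the relevant size. So w.h.p. this holds for all of them, and in particular for the rounded version of $T_0$.

*Transfer to $T_0$.* Consider a lucky triple in a rounded cell, and let $B$ be the corresponding leaf of $T_0$. Retain the triple if its three noisy points belong to $Z$, and its sample points are exactly the sample points of $B$ in its range of first coordinates.

Each sample point in $U$ spoils at most two triples, and each noisy point outside $Z$ spoils at most one. By Lemma 6, only $O(\varepsilon pn\log(1/p))$ triples are spoiled. For small $p$, at least $pn/2000$ are retained.

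*The tree.* Patch all points of $Z$ in the first coordinate, except the middle points of retained triples. Each middle point is now the only noisy point in its leaf, and this leaf contains all sample points of its strip. Isolate it by two cuts in the coordinate $i$ from the third condition. We have obtained a smallest tree.

In a smallest tree, both sides of every cut receive sample points. We may therefore move all thresholds to midpoints without changing how the sample is routed.

In coordinate $i$, the leaf of a middle point then contains $[x_i,x_i+t/2]$. In every other coordinate it contains the range of the clean points of the middle strip. Its volume is at least
$$\Big(1-\frac1{2d}\Big)^{d-1}\frac t2\cdot\frac1{pn}\ge\frac{\log d}{64\,n}.$$
These leaves are disjoint, so $\mu(W)\ge c_0\,p\log d$. Since $R(T)=p+(1-2p)\mu(W)$, the theorem follows. ∎
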